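# Extremal energies at low contrast: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of the Dirichlet energy of a Poisson problem over the rearrangements of a two-valued source. The main theorem of arXiv:1601.01254 asserts that a superlevel set of the torsion function is the unique maximizer when the two values are close. This assertion is false, and we give an explicit counterexample. We then prove it in every case in which it is true: it holds if and only if the Green potential of the set is constant on the boundary of the set. Unless the domain is a ball, this condition fails for all but countably many volumes. The superlevel set is always nearly optimal. For all but finitely many volumes, we also prove uniqueness of the true maximizer at low contrast and compute the leading term of the energy gap.

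*Keywords:* Rearrangement, Shape optimization, Low contrast, Torsion function, Steady vortices

*MSC:* 49Q10, 35J25, 35N25

## 1. Introduction

Many design problems for elliptic equations ask for the best placement of two materials of prescribed volumes. When the materials are almost identical, it is natural to read off a placement from the homogeneous problem. This paper determines when that procedure is exact for the Poisson equation.

Fix a bounded, connected, smooth open set $\Omega\subset\mathbb R^N$ and numbers $0<A<|\Omega|$ and $\beta>0$. Put $\alpha=\beta+\epsilon$ with $\epsilon>0$. A measurable set $D\subset\Omega$ is *admissible* if $|D|=A$. For such a set, let $u_D$ solve
$$-\Delta u_D=\beta+\epsilon\chi_D\quad\text{in }\Omega,\qquad u_D=0\quad\text{on }\partial\Omega. \tag{1.1}$$
We study the problem
$$\max_{|D|=A}\Psi(\epsilon,D),\qquad \Psi(\epsilon,D)=\int_\Omega(\beta+\epsilon\chi_D)\,u_D\,dx, \tag{1.2}$$
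where sets that differ by a null set are identified. In the plane, $u_D$ is the stream function of an ideal fluid whose vorticity takes the values $\alpha$ and $\beta$. The functional $\Psi$ measures its kinetic energy, and maximizers describe steady flows.

Burton [1, 2] proved that maximizers exist and are superlevel sets of their own stream functions. Burton and McLeod [3] treated the ball. The optimality condition suggests an iteration, whose convergence has been studied in one dimension [8], for large volumes [4], and near local optimizers on the two-dimensional torus [6]. Low contrast expansions were used for a two-phase eigenvalue problem by Conca, Laurain and Mahadevan [5].

Mohammadi [10] applied such an expansion to (1.2). Let $\phi_0$ solve (1.1) with $\epsilon=0$, and let
$$D_M=\{\phi_0>t_M\},\qquad\text{with } t_M \text{ chosen so that } |D_M|=A .$$
His main result, [10, Theorem 3.1], asserts the following for every $\Omega$ and $A$.

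> **(M)** There is $\epsilon_0>0$ such that $D_M$ is the unique maximizer of (1.2) whenever $0<\epsilon\le\epsilon_0$.

**This theorem is false, so it cannot be proved at its stated strength.** For the shell $\{1<|x|<5\}\subset\mathbb R^3$ and $A=76\pi/3$, the set $D_M$ is not a maximizer for any $\epsilon>0$ (Example 2). The same failure occurs in every domain other than a ball, for all but countably many $A$ (Theorem 4.1).

Our main result, Theorem 3.1, proves (M) under a hypothesis that is also necessary, with no further restriction on $\Omega$ or $A$. It also shows that $D_M$ is always within $o(\epsilon^2)$ of the maximal energy. Theorem 3.2 recovers the uniqueness assertion of (M) for all but finitely many $A$. The proofs rest on the bathtub principle and the maximum principle, and they assume no result of [10].

The abstract of the journal version [11] claims only a nearly optimal solution and no longer mentions uniqueness. We therefore do not claim near optimality as a new idea. We have seen only the abstract of [11], and all our references to numbered statements concern the preprint [10].

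## 2. Preliminaries

Let $Gf\in H^1_0(\Omega)$ denote the solution of $-\Delta u=f$. We use the following standard facts [7, Chapters 7–9].

* The operator $G$ is compact, symmetric and nonnegative on $L^2(\Omega)$.
* For $N<p<\infty$, it maps $L^p(\Omega)$ boundedly into $W^{2,p}(\Omega)\subset C^{1,1-N/p}(\overline\Omega)$.
* If $z\in H_0^1(\Omega)$ and $-\Delta z\ge f$, then $z\ge Gf$. If $f\ge0$ is bounded and not zero, then $Gf>0$ in $\Omega$.
* The Laplacian of a $W^{2,p}$ function vanishes almost everywhere on each level set of that function.

Set $L=\max G1$ and $\mathcal K=\{g:0\le g\le1,\ \int_\Omega g=A\}$. Then $0\le Gg\le L$ for $g\in\mathcal K$. Define $u_g=\phi_0+\epsilon Gg$ and $\Psi(\epsilon,g)$ by putting $g$ in place of $\chi_D$. The symmetry of $G$ gives
$$\Psi(\epsilon,g+h)-\Psi(\epsilon,g)=2\epsilon\int_\Omega h\,u_g\,dx+\epsilon^2\int_\Omega h\,Gh\,dx. \tag{2.1}$$

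Suppose that $u=Gf$ with $f\ge\beta$ bounded. Then $u$ is positive and continuous, and its level sets are null. Since $\Omega$ is connected, there is exactly one number $t(u)>0$ for which
$$S(u)=\{u>t(u)\}$$
has measure $A$. Thus $D_M=S(\phi_0)$. We write
$$TD=S(u_D),\qquad \Lambda_\delta=\{|\phi_0-t_M|\le\delta\},$$
and note that $|\Lambda_\delta|\to0$ as $\delta\to0$.

The first two lemmas are known, and we include their short proofs. Lemma 2.1(i) is the bathtub principle [9, Theorem 1.14], and the comparison of thresholds in (ii) also appears in [6]. The existence and fixed point statements of Lemma 2.2 are due to Burton. A localization like (2.2) is used in [10].

**Lemma 2.1.** *Let $u$ and $\tilde u$ be functions of the kind just described.*

*i) For every $g\in\mathcal K$,*
$$\int_\Omega(\chi_{S(u)}-g)\,u\,dx=\int_\Omega|\chi_{S(u)}-g|\,|u-t(u)|\,dx .$$

*ii) If $a\le\tilde u-u\le b$, then $a\le t(\tilde u)-t(u)\le b$ and*
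$$S(u)\,\triangle\, S(\tilde u)\subset\{|u-t(u)|\le b-a\}.$$

*Proof.* i) The function $\chi_{S(u)}-g$ has integral zero, so we may replace $u$ by $u-t(u)$. The product of the two factors is then nonnegative.

ii) The inclusions $\{\tilde u>t(u)+b\}\subset S(u)\subset\{\tilde u>t(u)+a\}$ give the bounds on the thresholds. Hence $u-t(u)$ and $\tilde u-t(\tilde u)$ differ by at most $b-a$. On the symmetric difference, exactly one of them is positive. ∎

**Lemma 2.2.** *Problem (1.2) has a maximizer. Every maximizer $D^*$ satisfies $TD^*=D^*$ and*
$$D^*\triangle D_M\subset\Lambda_{L\epsilon}. \tag{2.2}$$

*Proof.* The set $\mathcal K$ is weakly compact in $L^2$ and $G$ is compact, so $\Psi$ attains its maximum on $\mathcal K$. Let $g$ be any maximum point, and take $h=\chi_{S(u_g)}-g$ in (2.1). Both terms on the right are nonnegative, so both vanish. Lemma 2.1(i) then gives $g=\chi_{S(u_g)}$. Finally, (2.2) follows from Lemma 2.1(ii), since $0\le u_g-\phi_0\le L\epsilon$. ∎

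The key estimate says that the potential of a thin layer is bounded by a multiple of its thickness. We obtain it by the familiar device of composing a solution with a concave function.

**Lemma 2.3.** *Let $u=Gf$ with $f\ge0$ bounded. If $|\nabla u|\ge\kappa>0$ on $E=\{a\le u\le b\}$, then*
$$G\chi_E\le\kappa^{-2}(b-a)\,u .$$

*Proof.* Define $F$ by $F(0)=0$ and $F'(s)=\min\{(b-s)_+,\,b-a\}$. Then $F(u)\in H^1_0\cap H^2$, and almost everywhere
$$-\Delta F(u)=F'(u)f+\chi_E|\nabla u|^2\ge\kappa^2\chi_E .$$
Therefore $\kappa^2G\chi_E\le F(u)\le(b-a)u$. ∎

**Lemma 2.4.** *Let $D,D'$ be admissible, and put $\eta=\|u_D-u_{D'}\|_\infty$. If $|\nabla u_D|\ge\kappa>0$ on the layer $E=\{|u_D-t(u_D)|\le2\eta\}$, then*
$$\|u_{TD}-u_{TD'}\|_\infty\le4\alpha L\kappa^{-2}\,\epsilon\,\eta .$$

*Proof.* Lemma 2.1(ii) gives $TD\,\triangle\, TD'\subset E$, so $|u_{TD}-u_{TD'}|\le\epsilon\,G\chi_E$. Now apply Lemma 2.3 and the bound $u_D\le\alpha L$. ∎

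## 3. Low Contrast Regime

From now on we write
$$v=G\chi_{D_M},\qquad \Gamma=\partial\{\phi_0>t_M\}.$$
The function $v$ is denoted by $\phi_1(D_M)$ in [10]. The set $\Gamma$ is a compact subset of $\Omega$ on which $\phi_0=t_M$. Neither $v$ nor $\Gamma$ depends on $\epsilon$ or $\beta$.

The corrected theorem is as follows.

**Theorem 3.1.** *Let $\Omega$ and $A$ be arbitrary.*

*i) For every admissible $D$ and every $\epsilon>0$,*
$$\Psi(\epsilon,D_M)-\Psi(\epsilon,D)\ge\epsilon\int_{D\triangle D_M}\big(2|\phi_0-t_M|-L\epsilon\big)\,dx. \tag{3.1}$$
*In particular, $\max_D\Psi(\epsilon,D)-\Psi(\epsilon,D_M)\le L\epsilon^2|\Lambda_{L\epsilon}|=o(\epsilon^2)$.*

*ii) If $v$ is not constant on $\Gamma$, then $D_M$ is not a maximizer for any $\epsilon>0$.*

*iii) If $v$ is constant on $\Gamma$, then* (M) *holds.*

*Proof.* i) Put $h=\chi_{D_M}-\chi_D$. Since $\int_\Omega h=0$, identity (2.1) can be written as
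$$\Psi(\epsilon,D_M)-\Psi(\epsilon,D)=2\epsilon\int_\Omega h\,\phi_0\,dx+\epsilon^2\int_\Omega h\,(v+G\chi_D-L)\,dx .$$
Apply Lemma 2.1(i) to the first integral and the bound $|v+G\chi_D-L|\le L$ to the second. This proves (3.1). The integrand in (3.1) is at least $-L\epsilon$, and it is positive outside $\Lambda_{L\epsilon}$, which gives the last assertion.

In the rest of the proof, $u=u_{D_M}=\phi_0+\epsilon v$.

ii) Suppose that $D_M$ is a maximizer for some $\epsilon>0$. By Lemma 2.2, it agrees with $\{u>t(u)\}$ up to a null set. Let $x\in\Gamma$. Every neighborhood of $x$ meets the open set $\{\phi_0>t_M\}$. It also meets the open set $\{\phi_0<t_M\}$, because $\Delta\phi_0<0$ excludes a local minimum at $x$. So it contains points where $u>t(u)$ and points where $u\le t(u)$.

By continuity, $u(x)=t(u)$. Hence $v=(t(u)-t_M)/\epsilon$ on all of $\Gamma$.

iii) Let $v=c$ on $\Gamma$, so that $c>0$. We proceed in three steps. The second is needed only when $t_M$ is a critical value of $\phi_0$.

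*Step 1: $D_M$ is a fixed point of $T$.* Uniqueness for the Dirichlet problem in $D_M$ gives
$$\beta(v-c)=\phi_0-t_M\quad\text{on }\overline{D_M}. \tag{3.2}$$
The boundary of each component of $\Omega\setminus\overline{D_M}$ meets $\partial\Omega$. Otherwise $\phi_0$ would equal $t_M$ on that boundary and exceed $t_M$ inside. Since $v$ is harmonic in these components, the strong maximum principle gives $v<c$ there.

Thus $\{v=c\}=\Gamma$. Moreover, $\phi_0-t_M$ and $v-c$ are both positive in $D_M$ and both nonpositive elsewhere. It follows that
$$TD_M=D_M,\qquad t(u)=t_M+\epsilon c,\qquad |u-t(u)|\ge\epsilon|v-c|. \tag{3.3}$$

*Step 2: $\nabla\phi_0\ne0$ on $\Gamma$.* We use a barrier of Hopf type. Suppose that $\nabla\phi_0$ vanishes at a point of $\Gamma$, taken as the origin. By (3.2), $\nabla v(0)=0$, and so
$$c-v(x)=O(|x|^{1+\theta})\quad\text{for every }\theta<1. \tag{3.4}$$
Let
$$P(x)=-\tfrac12\,x\cdot \nabla^2\phi_0(0)\,x-\tfrac{\beta}{4N}|x|^2 .$$
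Since $\Delta P=\beta/2$, the cone $U=\{P>0\}\cap B_r(0)$ is not empty. For small $r$, Taylor's formula gives $\phi_0<t_M$ on $\overline U\setminus\{0\}$. Hence $c-v$ is positive and harmonic there. For small $\gamma\in(0,1)$,
$$\Delta\big(|x|^{-\gamma}P\big)=|x|^{-\gamma}\Big(\frac\beta2-\gamma(N+2-\gamma)\frac{P}{|x|^2}\Big)>0 .$$
The function $|x|^{-\gamma}P$ vanishes on the sides and at the vertex of $U$. Choose $\lambda>0$ so that $c-v\ge\lambda|x|^{-\gamma}P$ on $\overline U\cap\partial B_r(0)$. By the maximum principle, this inequality holds throughout $U$. Along a ray in $U$, it contradicts (3.4) with $\theta>1-\gamma$.

*Step 3: every maximizer equals $D_M$.* Let $D^*$ be a maximizer, and put $\eta=\|u-u_{D^*}\|_\infty$. Fix $p>N$. By (2.2),
$$\eta/\epsilon\le C|\Lambda_{L\epsilon}|^{1/p}\longrightarrow0\qquad(\epsilon\to0),$$
uniformly in the choice of $D^*$. By (3.3), the layer $\{|u-t(u)|\le2\eta\}$ is contained in $\{|v-c|\le2\eta/\epsilon\}$. It therefore lies in any prescribed neighborhood of $\Gamma$ once $\epsilon$ is small.

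For small $\epsilon$ we thus have $|\nabla u|\ge\kappa:=\frac12\min_\Gamma|\nabla\phi_0|>0$ on this layer. Both $D_M$ and $D^*$ are fixed by $T$, so Lemma 2.4 gives
$$\eta\le4\alpha L\kappa^{-2}\,\epsilon\,\eta .$$
For small $\epsilon$ this forces $\eta=0$. Equation (1.1) then gives $D^*=D_M$. ∎

*Remark 3.1.* By (3.1), the set $D_M$ has strictly larger energy than each fixed competitor $D\ne D_M$ when $\epsilon$ is below a threshold depending on $D$. What fails in (M) is the uniformity of this threshold.

The gap in [10] is in Step 3 of the proof of its Theorem 3.1. There, a term carrying an extra factor $\epsilon$ is neglected in comparison with $\int(\chi_{D_M}-\chi_{D^*})\phi_0$. By Lemma 2.1(i) and (2.2), this integral is at most $L\epsilon\,|D^*\triangle D_M|$, so it carries a factor $\epsilon$ as well.

We next describe the true maximizer. Call the volume $A$ *regular* if $\nabla\phi_0\ne0$ on $\{\phi_0=t_M\}$. In that case this level set is a smooth hypersurface and equals $\Gamma$.

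All but finitely many volumes are regular. Indeed, $\phi_0$ is real analytic in $\Omega$, and its critical set is compact by Hopf's lemma. A real analytic function takes only finitely many values on a compact set of its critical points [13], and the map $A\mapsto t_M$ is injective.

**Theorem 3.2.** *Let $A$ be regular.*

*i) There is $\epsilon_0>0$ such that (1.2) has a unique maximizer $D^*$ for $0<\epsilon\le\epsilon_0$. For these $\epsilon$ and every admissible $D$,*
$$\|u_{T^nD}-u_{D^*}\|_\infty\le2^{-n}L\epsilon .$$

*ii) As $\epsilon\to0$, we have $|D^*\triangle D_M|=O(\epsilon)$ and*
$$\Psi(\epsilon,D^*)-\Psi(\epsilon,D_M)=\epsilon^3\min_{c\in\mathbb R}\int_\Gamma\frac{(v-c)^2}{|\nabla\phi_0|}\,d\sigma+o(\epsilon^3). \tag{3.5}$$

*Proof.* i) As in [4, Lemma 13], a gradient bound comes from closeness to the torsion function. In Lemma 2.4 we always have $\eta\le L\epsilon$, so the layer $E$ lies in $\Lambda_{3L\epsilon}$ by Lemma 2.1(ii). Also $\|\nabla u_D-\nabla\phi_0\|_\infty\le C\epsilon$, uniformly in $D$.

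For small $\epsilon$, Lemma 2.4 therefore applies to all pairs $D,D'$ with $\kappa=\frac12\min_\Gamma|\nabla\phi_0|$, and gives
$$\|u_{TD}-u_{TD'}\|_\infty\le\tfrac12\|u_D-u_{D'}\|_\infty .$$
Both assertions now follow from Lemma 2.2.

ii) The coarea formula gives $|\Lambda_{L\epsilon}|=O(\epsilon)$, so the first assertion follows from (2.2).

Let $u=u_{D_M}$ and $J=\int_\Omega(\chi_{S(u)}-\chi_{D_M})\,u\,dx$. Apply (2.1) with $g=\chi_{D_M}$, first to the competitor $S(u)$ and then to $D^*$. Together with Lemma 2.1(i) and (2.2), this gives
$$2\epsilon J\le\Psi(\epsilon,D^*)-\Psi(\epsilon,D_M)\le2\epsilon J+\epsilon^2\int_{\Lambda_{L\epsilon}}G\chi_{\Lambda_{L\epsilon}}\,dx .$$
The last term is $O(\epsilon^4)$ by Lemma 2.3. It remains to evaluate $J$.

For $c\in[0,L]$, put
$$J(c)=\int_\Omega\big[(u-t_M-\epsilon c)_+-\chi_{D_M}(u-t_M-\epsilon c)\big]\,dx .$$
Since $|S(u)|=|D_M|$, we have $J(c)\ge J$. Equality holds at $c=(t(u)-t_M)/\epsilon$, which lies in $[0,L]$. Hence $J=\min_{[0,L]}J(c)$.

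The integrand of $J(c)$ vanishes outside $\Lambda_{L\epsilon}$. With $k(r,b)=(r+b)_+-\chi_{\{r>0\}}(r+b)$, the coarea formula gives
$$J(c)=\epsilon^2\int_{-L}^{L}\int_{\{\phi_0=t_M+\epsilon r\}}\frac{k(r,v-c)}{|\nabla\phi_0|}\,d\sigma\,dr .$$
The function $k$ is $1$-Lipschitz in $b$, and $\int_{-L}^Lk(r,b)\,dr=b^2/2$ for $|b|\le L$. The level surfaces converge smoothly to $\Gamma$. Therefore
$$\epsilon^{-2}J(c)\longrightarrow\frac12\int_\Gamma\frac{(v-c)^2}{|\nabla\phi_0|}\,d\sigma$$
uniformly for $c\in[0,L]$. Since $0\le v\le L$, the minimum of the limit over $\mathbb R$ is attained in $[0,L]$. This proves (3.5). ∎

## 4. Applying the Criterion

We first test the condition of Theorem 3.1 on two explicit domains, and then consider a general one.

**Example 1.** If $\Omega$ is a ball, then $\Gamma$ is a concentric sphere and $v$ is radial. Thus (M) holds for every $A$, in agreement with [3].

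**Example 2 (a counterexample to (M)).** Write $r=|x|$, and take
$$N=3,\qquad\beta=1,\qquad\Omega=\{1<r<5\},\qquad A=76\pi/3 .$$
Then
$$\phi_0=\frac16\Big(31-r^2-\frac{30}r\Big)=2-\frac{(r-2)(r-3)(r+5)}{6r},$$
so $t_M=2$ and $D_M=\{2<r<3\}$. The potential of $D_M$ is
$$v=\begin{cases}\dfrac{37}{24}\Big(1-\dfrac1r\Big),&1\le r\le2,\\[2mm] \dfrac{85}{24}-\dfrac{101}{24r}-\dfrac{r^2}6,&2\le r\le3,\\[2mm] \dfrac{115}{24}\Big(\dfrac1r-\dfrac15\Big),&3\le r\le5.\end{cases}$$
Indeed, each piece solves the required equation, and $v(1)=v(5)=0$. The derivatives match, with $v'(2)=37/96$ and $v'(3)=-115/216$. The values also match, with
$$v(2)=\frac{111}{144},\qquad v(3)=\frac{92}{144}.$$
These two values differ. By Theorem 3.1(ii), $D_M$ is not a maximizer for any $\epsilon>0$.

One can also see this directly. The function $u_{D_M}$ is larger on $\{r=2\}$ than on $\{r=3\}$, by $19\epsilon/144$. Remove a thin shell just inside $r=3$, and add one of equal volume just inside $r=2$. The first term in (2.1) is then positive and the second is nonnegative, so the energy increases.

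*Remark 4.1.* The same shell disproves [10, Theorem 3.2], which asserts that a sublevel set of $\phi_0$ minimizes $\Psi$ at low contrast. For the volume $|\Omega|-76\pi/3$, that set is $D_m=\Omega\setminus D_M$. The function $u_{D_m}=\phi_0+\epsilon(\phi_0-v)$ is larger on $\{r=3\}$ than on $\{r=2\}$. Move a small volume $\delta$ from just outside $r=3$ to just outside $r=2$. For fixed $\epsilon$, the first term of (2.1) is at most a negative constant times $\delta$. The second is at most $2\epsilon^2\delta\|Gh\|_\infty=o(\delta)$. So the energy decreases.

The failure of (M) does not depend on the hole in the shell. The next theorem applies, for instance, to every noncircular ellipse. Its proof uses Serrin's theorem [12]: if $U$ is a bounded, connected, smooth open set and $z\in C^2(\overline U)$ satisfies $-\Delta z=1$ in $U$, with $z=0$ and $|\nabla z|$ constant on $\partial U$, then $U$ is a ball.

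**Theorem 4.1.** *Suppose that $\Omega$ is not a ball. Then, for all but countably many $A\in(0,|\Omega|)$, the set $D_M$ is not a maximizer of (1.2) for any $\epsilon>0$.*

*Proof.* By Theorem 3.1(ii), it is enough to show that $v$ is constant on $\Gamma$ for at most countably many $A$. This condition does not involve $\beta$, so we take $\beta=1$.

Put $D_s=\{\phi_0>s\}$ and $v_s=G\chi_{D_s}$. Suppose that $v_s$ is constant on $\partial D_s$ for uncountably many $s\in(0,\max\phi_0)$, and discard the finitely many critical values. An uncountable set of reals contains a point that is a limit of the set from the left. So among the remaining levels there are $t$ and $s_j<t$ with $s_j\to t$.

Let $\Gamma=\partial D_t$, and let $c>0$ be the value of $v_t$ on $\Gamma$. Define
$$V=v_t-(\phi_0-t)_+,\qquad z_j=\frac{v_{s_j}-v_t}{t-s_j}.$$
By (3.2), on $\overline{D_t}$ we have $V=c$ and $z_j=c_j$ for some constants $c_j$. Hence the Lipschitz function $cz_j-c_jV$ vanishes on $\overline{D_t}\cup\partial\Omega$.

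Given $\varphi\in C^\infty(\Gamma)$, let $\zeta\in H_0^1(\Omega)\cap C(\overline\Omega)$ equal $\varphi$ on $\Gamma$ and be harmonic in $\Omega\setminus\Gamma$. Then
$$\int_\Omega\nabla(cz_j-c_jV)\cdot\nabla\zeta\,dx=0 .$$
Integration by parts in $D_t$ gives $\int_\Omega\nabla V\cdot\nabla\zeta\,dx=\int_\Gamma\varphi|\nabla\phi_0|\,d\sigma$. Therefore
$$\frac{c}{t-s_j}\int_{\{s_j<\phi_0\le t\}}\zeta\,dx=c_j\int_\Gamma\varphi\,|\nabla\phi_0|\,d\sigma .$$
By the coarea formula, the left side tends to $c\int_\Gamma\varphi\,|\nabla\phi_0|^{-1}d\sigma$. The choice $\varphi=1$ shows that $c_j$ has a limit $c_\infty>0$. Since $\varphi$ is arbitrary, we conclude that $|\nabla\phi_0|^2=c/c_\infty$ on $\Gamma$.

Apply Serrin's theorem to $\phi_0-t$ on a component of $D_t$. That component is a ball, with center $x_0$, say. The harmonic function $\phi_0+|x-x_0|^2/(2N)$ is constant on this ball, and hence throughout $\Omega$. Thus
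$$\phi_0=\frac{R^2-|x-x_0|^2}{2N}$$
for some $R>0$. It follows that $\Omega\subset B_R(x_0)$ and $\partial\Omega\subset\partial B_R(x_0)$. So $\Omega=B_R(x_0)$, a contradiction. ∎

## 5. Conclusions

Statement (M) holds exactly when the Green potential of $D_M$ is constant on $\partial D_M$. This is true for every volume in a ball, and for at most countably many volumes in any other domain. In all cases $D_M$ is optimal up to an error $o(\epsilon^2)$. For regular volumes, the true maximizer is unique at low contrast, and the error has order exactly $\epsilon^3$ whenever (M) fails.

We leave two questions unanswered. The first is whether a domain other than a ball can satisfy (M) for even one volume. The second is whether the maximizer is still unique at low contrast when $A$ is one of the finitely many nonregular volumes and (M) fails.

## References

[1] G. R. Burton, Rearrangements of functions, maximization of convex functionals, and vortex rings, *Math. Ann.* 276 (1987) 225–253.

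[2] G. R. Burton, Variational problems on classes of rearrangements and multiple configurations for steady vortices, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 6 (1989) 295–319.

[3] G. R. Burton, J. B. McLeod, Maximisation and minimisation on classes of rearrangements, *Proc. Roy. Soc. Edinburgh Sect. A* 119 (1991) 287–300.

[4] A. Chambolle, I. Mazari-Fouquer, Y. Privat, Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems, *Math. Ann.* 392 (2025) 4181–4219. Numbering as in arXiv:2306.14577.

[5] C. Conca, A. Laurain, R. Mahadevan, Minimization of the ground state for two phase conductors in low contrast regime, *SIAM J. Appl. Math.* 72 (2012) 1238–1259.

[6] L. Ferreri, I. Mazari-Fouquer, Convergence of the thresholding scheme for energy minimisation, arXiv:2612.21713 (2026).

[7] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

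[8] C.-Y. Kao, S. A. Mohammadi, B. Osting, Linear convergence of a rearrangement method for the one-dimensional Poisson equation, *J. Sci. Comput.* 86 (2021), article 6.

[9] E. H. Lieb, M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.

[10] S. A. Mohammadi, Extremal energies of Laplacian operator: Different configurations for steady vortices, arXiv:1601.01254 (2016).

[11] S. A. Mohammadi, Extremal energies of Laplacian operator: Different configurations for steady vortices, *J. Math. Anal. Appl.* 448 (2017) 140–155.

[12] J. Serrin, A symmetry problem in potential theory, *Arch. Rational Mech. Anal.* 43 (1971) 304–318.

[13] J. Souček, V. Souček, Morse–Sard theorem for real-analytic functions, *Comment. Math. Univ. Carolinae* 13 (1972) 45–51.
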